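# A SHORT PROOF THAT TRANSFORMERS LEARN TO USE TASK DESCRIPTORS IN-CONTEXT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Prompts for in-context learning often contain a description of the task as well as examples. Huang & Ge (2025) modeled this by a linear regression problem in which the descriptor is the mean of the inputs. They proved that gradient flow on a one-layer linear Transformer converges, from a small balanced initialization, to a global minimizer, and they identified the limit. We give a short, self-contained proof of their result. One argument covers both finitely and infinitely many examples. It uses a sign symmetry, a comparison of polynomial coefficients, and one quantity that increases during training. The proof also shows that the initialization need not be small.

## 1 INTRODUCTION

In-context learning (ICL) is the ability of a trained model to solve a new task from its prompt alone (Brown et al., 2020). Since Garg et al. (2022), linear regression has been the standard setting for its theory. The prompt lists pairs $(x_i,w^\top x_i)$, and the model must label one more input. For a single layer of linear self-attention (LSA), Zhang et al. (2024) proved that gradient flow finds a global minimizer of the nonconvex training loss.

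Huang & Ge (2025) added a *task descriptor* to this setting: each task has its own input mean, which is written in the prompt. They showed that gradient flow again finds a global minimizer. With infinitely many examples, the limit uses the descriptor to center the keys. With finitely many, it also uses the descriptor in the queries.

Their proof occupies more than twenty pages and treats the two regimes separately. Most of it goes into explicit lower bounds on the gradient and on the distance from the saddle point at the origin. In this paper we show that the theorem can be proved without computing these bounds.

### 1.1 Our Results

We prove both main theorems of Huang & Ge (2025), including the exact finite-sample weights, and we keep their numbers (Theorems 3.1 and 4.1). The original statements require the initialization scale $\sigma$ to be below a threshold and the number of examples to be $n\ge2$. Ours hold for every $\sigma>0$ and every $n\ge 1$. Convergence follows from three observations.

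1. **Parity gives global optimality.** The label is odd in $w$, so the part of the prediction that is even in $w$ can only add to the loss. The resulting identity reduces both the landscape and the dynamics to a least-squares problem. It replaces the blockwise gradient calculations and the construction of a critical point in their Lemmas A.3 and A.10.

2. **Strong convexity needs no estimates.** The least-squares Hessian is a Gram matrix, so it suffices to find its kernel. We do this by comparing the coefficients of one polynomial. This replaces their Lemmas A.5, A.6 and A.11.

3. **Training cannot stall.** Let $b$ be the scalar value weight. Convergence needs only $\int_0^\infty b^2\,dt=\infty$, which follows from an integrating factor. This replaces their Lemmas A.4 and A.12, where small initialization was used.

We use no outside results beyond elementary linear algebra, probability and differential equations.

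### 1.2 Related Works

**In-context learning for linear regression.** The only earlier proof of these theorems that we know is that of Huang & Ge (2025), which follows the framework of Zhang et al. (2024). We keep their balancing invariant, and we use their bias–variance coordinates to compute the finite-sample weights. Sign symmetries were used to find optimal LSA weights by Ahn et al. (2023), Mahankali et al. (2023) and Li et al. (2024). Our parity identity adapts that idea and is closest to Proposition 1 of Li et al. (2024), who also derive strong convexity from nondegeneracy of the data. The view of LSA as a two-layer linear network appears in Zhang et al. (2024) and is developed by Zhang et al. (2025).

**Training linear networks.** Conservation of balance is well known (Arora et al., 2018; Du et al., 2018). Convergence theorems commonly assume a margin at initialization or an imbalance between the layers (Arora et al., 2019; Min et al., 2021), or a positive conserved spectral gap (Zhang & Peyré, 2026). In our setting the imbalance and the gap are zero, and there is no margin when $\sigma$ is large. Eftekhari (2020) and Chen et al. (2022) give nonlocal results for balanced networks with a one-neuron layer. These are the closest to our Lemma 3.4, but they assume whitened features, which we do not have. Changes of time are a familiar tool for such networks (Azulay et al., 2021; Vega et al., 2026). We are not aware of an earlier use of the monotone quantity (6).

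## 2 PRELIMINARIES

Sections 2.1 and 2.2 recall the setting of Huang & Ge (2025). Section 2.3 introduces the least-squares problem behind our proof.

**Notations.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, which for matrices are the Frobenius ones. A matrix $B\in\mathbb R^{2d\times2d}$ has $d\times d$ blocks $B_{11},B_{12},B_{21},B_{22}$. Positive semidefinite (PSD) matrices are symmetric. A dot denotes a time derivative.

### 2.1 Mean-varying Linear Regression

Fix a positive definite $\Lambda\in\mathbb R^{d\times d}$; singular $\Lambda$ is treated in Remark A.1. A task consists of independent vectors $\mu,w\sim\mathcal N(0,I_d)$. Its inputs are $x_i=\mu+z_i$ for $1\le i\le n$ and $x_{\rm query}=\mu+z_{\rm query}$, where the $z$'s are i.i.d. $\mathcal N(0,\Lambda)$ and independent of the task. The labels are $y_i=w^\top x_i$ and the target is $y=w^\top x_{\rm query}$. Every token carries the descriptor $\mu$:

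$$
E=\begin{pmatrix}s_1&\cdots&s_n&q\\ y_1&\cdots&y_n&0\end{pmatrix},\qquad
s_i=\begin{pmatrix}\mu\\x_i\end{pmatrix},\qquad
q=\begin{pmatrix}\mu\\x_{\rm query}\end{pmatrix}.
$$

### 2.2 Training Details

**Model.** The weights $W=(W^{KQ},W^{PV})$ are two square matrices of size $2d+1$. The prediction $\hat y$ is the bottom-right entry of

$$
E+\tfrac1n\,W^{PV}EME^\top W^{KQ}E,\qquad M=\operatorname{diag}(1,\dots,1,0).
$$

Write

$$
W^{KQ}=\begin{pmatrix}A&*\\ r^\top&*\end{pmatrix},\qquad
W^{PV}=\begin{pmatrix}*&*\\ v^\top&b\end{pmatrix},
$$

with $A\in\mathbb R^{2d\times2d}$, $r,v\in\mathbb R^{2d}$ and $b\in\mathbb R$. If $\operatorname{Avg}$ denotes the average over $i=1,\dots,n$, then

$$
\hat y=\operatorname{Avg}\big[(v^\top s_i+by_i)(s_i^\top Aq+y_i\,r^\top q)\big]. \tag{1}
$$

The starred entries do not affect the prediction.

**Loss.** The population loss is $L(W)=\frac12\mathbb E(\hat y-y)^2$. For $n=\infty$, we let $\operatorname{Avg}$ be the conditional expectation given $(\mu,w,x_{\rm query})$. The terms averaged in (1) are conditionally i.i.d. and square integrable, so their average converges in mean square to this conditional expectation. Our loss at $n=\infty$ is therefore $\lim_{n\to\infty}L(W)$, the loss used by Huang & Ge (2025).

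**Assumption 2.1** (Initialization). The four blocks of $A(0)$ are PSD, $b(0)=\sigma:=\|A(0)\|>0$, and all other weights are zero.

**Training.** The weights follow the gradient flow

$$
\dot W=-\nabla L(W). \tag{2}
$$

For any polynomial $L$ that is bounded below, (2) has a unique solution for all $t\ge0$. Indeed, $\|W(t)-W(0)\|^2\le t\int_0^t\|\dot W\|^2\le t\,(L(W(0))-\inf L)$ rules out blow-up.

### 2.3 An Associated Least-squares Problem

Let $h=\operatorname{Avg}[y_is_i]$ and $\Phi=hq^\top$. For $B\in\mathbb R^{2d\times2d}$, define

$$
F(B)=\tfrac12\mathbb E(h^\top Bq-y)^2=F(0)-\langle C,B\rangle+\tfrac12\langle B,HB\rangle, \tag{3}
$$

where $C=\mathbb E[y\Phi]$ and $H$ is the PSD operator $HB=\mathbb E[\langle\Phi,B\rangle\Phi]$.

The block $\Phi_{11}=\operatorname{Avg}[y_i]\,\mu\mu^\top$ is symmetric, so $\Phi$ lies in the subspace

$$
\mathcal V=\{B\in\mathbb R^{2d\times 2d}:B_{11}=B_{11}^\top\}.
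$$

Hence $F(B)$ depends only on the orthogonal projection of $B$ onto $\mathcal V$. Also $C$, $HB$ and $\nabla F(B)=HB-C$ all lie in $\mathcal V$.

## 3 WARM UP: INFINITELY MANY SAMPLES

We begin with $n=\infty$, where the limit is easiest to describe. The lemmas of this section hold for every $n\in\{1,2,\dots,\infty\}$ and are reused in Section 4.

### 3.1 Main result

**Theorem 3.1** (Infinitely many samples). *Let $n=\infty$. Under Assumption 2.1, with any $\sigma>0$, the flow (2) converges to*

$$
W_*^{KQ}=\frac1{b_*}\begin{pmatrix}0&-\Lambda^{-1}&0\\0&\Lambda^{-1}&0\\0&0&0\end{pmatrix},\qquad
W_*^{PV}=\begin{pmatrix}0&0&0\\0&0&0\\0&0&b_*\end{pmatrix},
$$

*where $b_*=(2\|\Lambda^{-1}\|^2)^{1/4}$. This point is a global minimizer, with $L(W_*)=0$.*

### 3.2 Proof of Theorem 3.1

We state three lemmas and deduce the theorem from them. The lemmas are proved in Appendix A.

**Reduction to least squares.** The weights $v$ and $r$ cannot bring the loss below $\min F$, and they receive no gradient when both are zero.

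**Lemma 3.2.** *For every $W$ we have $L(W)\ge F(bA+vr^\top)$. If $v=r=0$, then $L(W)=F(bA)$, and the derivatives of $L$ in all weights other than $A$ and $b$ vanish.*

We need only two facts about the least-squares problem.

**Lemma 3.3.** *The operator $H$ is positive definite on $\mathcal V$. Under Assumption 2.1, $\langle C,A(0)\rangle>0$.*

**Dynamics of the product.** The last lemma is a general statement about minimizing a quadratic through a product $bA$.

**Lemma 3.4.** *Let $F(B)=F(0)-\langle C,B\rangle+\frac12\langle B,HB\rangle$ on a Euclidean space, with $H$ symmetric positive definite, and let $B_*=H^{-1}C$. Run gradient flow on $(A,b)\mapsto F(bA)$ from a point with $b(0)=\|A(0)\|$ and $\langle C,A(0)\rangle>0$. Then*

$$
b(t)\to b_*:=\|B_*\|^{1/2}>0,\qquad A(t)\to A_*:=B_*/b_*. \tag{4}
$$

Together, the lemmas give convergence for every sample size.

**Proposition 3.5.** *Let $n\in\{1,2,\dots,\infty\}$, and let $B_*$ be the unique minimizer of $F$ on $\mathcal V$. Under Assumption 2.1, the flow (2) converges to a global minimizer $W_*$ of $L$. Its weights $A_*,b_*$ are given by (4), and all its other weights are zero.*

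*Proof.* Consider the linear space of weights with $A\in\mathcal V$, $b\in\mathbb R$ and all other entries zero. It contains $W(0)$. By Lemma 3.2, on this space $\nabla_AL=b\nabla F(bA)\in\mathcal V$, and the derivatives in all weights other than $A,b$ vanish. So the flow stays in this space, where it is the gradient flow of $F(bA)$.

Lemma 3.3 verifies the hypotheses of Lemma 3.4, which gives the limit $W_*$. For arbitrary weights $W$,

$$
L(W)\ge F(bA+vr^\top)\ge F(B_*)=L(W_*),
$$

because $F$ depends only on the projection onto $\mathcal V$. ∎

*Proof of Theorem 3.1.* When $n=\infty$, the two halves of $h$ are $h_1=\mu\mu^\top w$ and $h_2=(\mu\mu^\top+\Lambda)w$. The matrix

$$
B=\begin{pmatrix}0&-\Lambda^{-1}\\0&\Lambda^{-1}\end{pmatrix}\in\mathcal V
$$

satisfies $h^\top Bq=(h_2-h_1)^\top\Lambda^{-1}x_{\rm query}=y$. Thus $F(B)=0$ and $B=B_*$. Now apply Proposition 3.5. ∎

## 4 OPTIMAL SOLUTION FOR FINITELY MANY SAMPLES

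For finite $n$, convergence is already contained in Proposition 3.5. It remains to compute the limit when $\Lambda=I_d$. Put

$$
D_1=n^2+(d^2+5d+4)n+d^2+d-1,\qquad D_2=(d+1)n^2+(2d^2+6d)n+2d^2+d-1,
$$

and

$$
\begin{aligned}
\beta_{12}&=-\frac{(d+1)n(n-1)}{D_2},&\qquad \beta_{11}&=\frac{n(d+2-n)}{D_1}-\beta_{12},\\
\beta_{22}&=\frac{(d+1)n^2+(d-1)n}{D_2},& \beta_{21}&=\frac{n(n-1)}{D_1}-\beta_{22}.
\end{aligned}
$$

**Theorem 4.1** (Main theorem, finitely many samples). *Let $1\le n<\infty$. Under Assumption 2.1, with any $\sigma>0$, the flow (2) converges to a global minimizer $W_*$ of $L$. When $\Lambda=I_d$,*

$$
W_*^{KQ}=\frac1{b_*}\begin{pmatrix}\beta_{11}I_d&\beta_{12}I_d&0\\ \beta_{21}I_d&\beta_{22}I_d&0\\0&0&0\end{pmatrix},\qquad
W_*^{PV}=\begin{pmatrix}0&0&0\\0&0&0\\0&0&b_*\end{pmatrix},\qquad
b_*=\Big(d\sum_{j,k}\beta_{jk}^2\Big)^{1/4}.
$$

*Remark 4.2.* The numbers $\beta_{jk}$ agree with the products $ba_{jk}$ in equation (88) of Huang & Ge (2025). Their formula (87) for $b^4$ has two misprints: the factor $d$ is missing, and the sum inside the second square should be a difference. The value above is the one forced by their balancing condition. It gives $b_*^4\to2d$ as $n\to\infty$, in agreement with Theorem 3.1.

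*Proof of Theorem 4.1.* By Proposition 3.5, we need only show that $B_*$ has blocks $\beta_{jk}I_d$ when $\Lambda=I_d$.

**Step 1: the blocks are scalar.** Applying one orthogonal matrix $O$ to $\mu$, $w$ and all inputs preserves their joint law and the labels. So $F$ and $\mathcal V$ are invariant under conjugating all four blocks by $O$. Since $B_*$ is unique, each of its blocks commutes with every $O$ and is therefore a multiple of $I_d$. It suffices to minimize $F$ over matrices $B$ with blocks $c_{jk}I_d$.

**Step 2: split the loss.** Following Huang & Ge (2025), use the coordinates

$$
\theta_1=c_{11}+c_{12}+c_{21}+c_{22},\quad \theta_2=c_{21}+c_{22},\quad\theta_3=c_{12}+c_{22},\quad\theta_4=c_{22}.
$$

Then $s_i^\top Bq=(\theta_1\mu+\theta_2z_i)^\top\mu+(\theta_3\mu+\theta_4z_i)^\top z_{\rm query}$. Define

$$
\rho(\alpha,\gamma;u)=\operatorname{Avg}\big[x_i(\alpha\mu+\gamma z_i)^\top u-u\big].
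$$

The error $h^\top Bq-y$ equals $w^\top\big(\rho(\theta_1,\theta_2;\mu)+\rho(\theta_3,\theta_4;z_{\rm query})\big)$. The second vector is linear in $z_{\rm query}$ and the first does not involve it, so

$$
2F(B)=\mathbb E\|\rho(\theta_1,\theta_2;\mu)\|^2+\mathbb E\|\rho(\theta_3,\theta_4;z_{\rm query})\|^2.
$$

**Step 3: minimize both terms at once.** Let $u$ be $\mu$ or $z_{\rm query}$. The $i$-th term averaged in $\rho$ is

$$
\big[\alpha(\mu^\top u)\mu+(\gamma-1)u\big]+\big[\alpha(\mu^\top u)I_d+\gamma\mu u^\top\big]z_i+\gamma(z_iz_i^\top-I_d)u.
$$

Given $(\mu,u)$, the first part is constant, and the other two are centered and uncorrelated. The $z_i$ are independent, and $\mathbb E_{z_i}\|(z_iz_i^\top-I_d)u\|^2=(d+1)\|u\|^2$. Hence

$$
\mathbb E\big[\|\rho\|^2\mid\mu,u\big]=\|\alpha(\mu^\top u)\mu+(\gamma-1)u\|^2+\frac{(d\alpha^2+2\alpha\gamma)(\mu^\top u)^2+\gamma^2(\|\mu\|^2+d+1)\|u\|^2}{n}.
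$$

Set $(m,k)=(d+2,d+2)$ if $u=\mu$, and $(m,k)=(1,d)$ if $u=z_{\rm query}$. The first three moments of $\|\mu\|^2$ are $d$, $d(d+2)$ and $d(d+2)(d+4)$. In both cases, therefore,

$$
\mathbb E\|u\|^2=d,\quad \mathbb E(\mu^\top u)^2=dm,\quad\mathbb E\|\mu\|^2\|u\|^2=dk,\quad\mathbb E\|\mu\|^2(\mu^\top u)^2=dm(k+2).
$$

Substituting gives

$$
\tfrac nd\,\mathbb E\|\rho\|^2=m\big(n(k+2)+d\big)\alpha^2+2m(n+1)\alpha\gamma+(n+k+d+1)\gamma^2-2n(m\alpha+\gamma)+n.
$$

The minimizer thus solves

$$
\big(n(k+2)+d\big)\alpha+(n+1)\gamma=n,\qquad m(n+1)\alpha+(n+k+d+1)\gamma=n.
$$

The determinants in the two cases are $2D_1$ and $D_2$, both positive. Cramer's rule gives

$$
(\theta_1,\theta_2)=\frac n{D_1}\,(d+1,\ n-1),\qquad(\theta_3,\theta_4)=\frac n{D_2}\,\big(2d,\ (d+1)n+d-1\big).
$$

Finally, $c_{22}=\theta_4$, $c_{12}=\theta_3-\theta_4$, $c_{21}=\theta_2-\theta_4$ and $c_{11}=\theta_1-\theta_2-c_{12}$. These are the stated $\beta_{jk}$. ∎

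## 5 CONCLUSIONS

We gave one short argument for the convergence theorems of Huang & Ge (2025), valid at every initialization scale. After the parity reduction, convergence uses the data distribution only through two facts: the least-squares problem is strongly convex on $\mathcal V$, and the initial prediction is positively correlated with the target. Unlike the original proof, ours does not estimate the strong convexity constant, which the theorems do not require. It would be interesting to know whether a similar monotone quantity exists when the key and query matrices are trained separately.

## REFERENCES

Kwangjun Ahn, Xiang Cheng, Hadi Daneshmand, and Suvrit Sra. Transformers learn to implement preconditioned gradient descent for in-context learning. In *NeurIPS*, 2023.

Sanjeev Arora, Nadav Cohen, and Elad Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. In *ICML*, 2018.

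Sanjeev Arora, Nadav Cohen, Noah Golowich, and Wei Hu. A convergence analysis of gradient descent for deep linear neural networks. In *ICLR*, 2019.

Shahar Azulay, Edward Moroshko, Mor Shpigel Nacson, Blake Woodworth, Nathan Srebro, Amir Globerson, and Daniel Soudry. On the implicit bias of initialization shape: Beyond infinitesimal mirror descent. In *ICML*, 2021.

Tom B. Brown et al. Language models are few-shot learners. In *NeurIPS*, 2020.

Kun Chen, Dachao Lin, and Zhihua Zhang. Global convergence analysis of deep linear networks with a one-neuron layer. arXiv:2201.02761, 2022.

Simon S. Du, Wei Hu, and Jason D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. In *NeurIPS*, 2018.

Armin Eftekhari. Training linear neural networks: Non-local convergence and complexity results. arXiv:2002.09852, 2020.

Shivam Garg, Dimitris Tsipras, Percy Liang, and Gregory Valiant. What can transformers learn in-context? A case study of simple function classes. In *NeurIPS*, 2022.

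Ruomin Huang and Rong Ge. Task descriptors help transformers learn linear models in-context. In *ICLR*, 2025.

Yingcong Li, Ankit Singh Rawat, and Samet Oymak. Fine-grained analysis of in-context linear estimation: Data, architecture, and beyond. arXiv:2407.10005, 2024.

Arvind Mahankali, Tatsunori B. Hashimoto, and Tengyu Ma. One step of gradient descent is provably the optimal in-context learner with one layer of linear self-attention. arXiv:2307.03576, 2023.

Hancheng Min, Salma Tarmoun, René Vidal, and Enrique Mallada. Convergence and implicit bias of gradient flow on overparametrized linear networks. arXiv:2105.06351, 2021.

Cristian Vega, Cesare Molinari, Lorenzo Rosasco, and Silvia Villa. Optimization by reparametrization: Time-warped mirror flows with singular geometry. arXiv:2610.07040, 2026.

Ruiqi Zhang, Spencer Frei, and Peter L. Bartlett. Trained transformers learn linear models in-context. *Journal of Machine Learning Research*, 25(49):1–55, 2024.

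Stephen Zhang and Gabriel Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.

Yedi Zhang, Aaditya K. Singh, Peter E. Latham, and Andrew Saxe. Training dynamics of in-context learning in linear attention. In *ICML*, 2025.

## A OMITTED PROOFS

### A.1 Proof of Lemma 3.2

Expanding (1) gives

$$
\hat y-y=\big(h^\top(bA+vr^\top)q-y\big)+e,\qquad e=\operatorname{Avg}\big[(v^\top s_i)(s_i^\top Aq)+by_i^2\,r^\top q\big].
$$

The first term is odd in $w$, and $e$ is even in $w$. The map $w\mapsto-w$ preserves the joint law of the task and the inputs, so their product has mean zero. Thus

$$
L(W)=F(bA+vr^\top)+\tfrac12\mathbb E\,e^2.
$$

This proves the inequality, with equality when $v=r=0$. Both terms on the right are unchanged by $(v,r)\mapsto(-v,-r)$, so the gradient in $(v,r)$ vanishes at $v=r=0$. The starred weights do not appear in $L$. ∎

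### A.2 Proof of Lemma 3.3

Both claims come from the conditional mean of $h$, which does not depend on $n$:

$$
\mathbb E[h\mid\mu,w,x_{\rm query}]=Gw,\qquad G:=\mathbb E[s_ix_i^\top\mid\mu]=\begin{pmatrix}\mu\mu^\top\\ \mu\mu^\top+\Lambda\end{pmatrix}.
$$

**Part 1: positive definiteness.** Suppose that $B\in\mathcal V$ and $\langle B,HB\rangle=\mathbb E(h^\top Bq)^2=0$. Then $h^\top Bq=0$ almost surely, and taking the conditional expectation gives $w^\top G^\top Bq=0$ almost surely. This expression is a polynomial in $(\mu,w,x_{\rm query})$, and that triple has a positive density. So the polynomial vanishes identically, which means that for all $\mu,x\in\mathbb R^d$,

$$
\mu\mu^\top\big((B_{11}+B_{21})\mu+(B_{12}+B_{22})x\big)+\Lambda(B_{21}\mu+B_{22}x)=0.
$$

The terms of degree one give $B_{21}=B_{22}=0$. What remains is $\mu^\top B_{11}\mu+\mu^\top B_{12}x=0$. Hence $B_{12}=0$, and $B_{11}=0$ because it is symmetric.

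**Part 2: positive correlation.** Using $\mathbb E[ww^\top]=I_d$ and $\mathbb E[x_{\rm query}q^\top\mid\mu]=G^\top$, we get

$$
C=\mathbb E[Gww^\top x_{\rm query}q^\top]=\mathbb E[GG^\top]
=\begin{pmatrix}(d+2)I_d&(d+2)I_d+\Lambda\\(d+2)I_d+\Lambda&(d+2)I_d+2\Lambda+\Lambda^2\end{pmatrix}.
$$

Every block of $C$ is positive definite. The blocks of $A(0)$ are PSD and not all zero, so $\langle C,A(0)\rangle>0$. ∎

### A.3 Proof of Lemma 3.4

The flow is

$$
\dot A=-b\nabla F(bA)=bC-b^2HA,\qquad\dot b=-\langle A,\nabla F(bA)\rangle. \tag{5}
$$

We measure progress by the clock $\tau(t)=\int_0^tb(s)^2\,ds$. We will show that $\tau$ tends to infinity and that the excess loss decays exponentially in $\tau$. Let $\lambda_{\min}>0$ and $\lambda_{\max}$ be the extreme eigenvalues of $H$.

**Step 1: balance.** By (5), $\langle A,\dot A\rangle=b\dot b$, so $b^2=\|A\|^2$ at all times. If $b$ ever vanished, the flow would be at the equilibrium $(0,0)$, contradicting uniqueness of solutions. Hence $b=\|A\|>0$ throughout.

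**Step 2: the clock diverges.** The first equation in (5) has the integrating factor $e^{\tau H}$, which gives $\frac d{dt}(e^{\tau H}A)=b\,e^{\tau H}C$. Since $e^{\tau H}$ is positive definite,

$$
\frac d{dt}\langle C,e^{\tau H}A\rangle=b\,\langle C,e^{\tau H}C\rangle\ge0. \tag{6}
$$

Therefore

$$
0<\langle C,A(0)\rangle\le\langle C,e^{\tau H}A\rangle\le\|C\|\,e^{\lambda_{\max}\tau}\,b.
$$

If $\tau$ were bounded, this would bound $\dot\tau=b^2$ below by a positive constant, a contradiction. So $\tau(t)\to\infty$.

**Step 3: convergence.** Let $R=bA-B_*$ and $\Delta=F(bA)-F(B_*)=\frac12\langle R,HR\rangle$. Since $\nabla F(bA)=HR$,

$$
\dot\Delta=-\|\dot A\|^2-\dot b^2\le-b^2\|HR\|^2\le-2\lambda_{\min}\dot\tau\,\Delta.
$$

It follows that $\frac12\lambda_{\min}\|R\|^2\le\Delta\le\Delta(0)e^{-2\lambda_{\min}\tau}\to0$. Thus $bA\to B_*$, and $B_*\ne0$ because $C\neq0$. By balance, $b=\|bA\|^{1/2}\to b_*>0$, and then $A=(bA)/b\to B_*/b_*$. ∎

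*Remark A.1* (Singular covariance). The convergence claim of Theorem 4.1 also holds when $\Lambda$ is only PSD. Lemma 3.2, Part 2 of Section A.2, and Steps 1 and 2 above are unchanged. Let $P$ be the orthogonal projection onto the range of $H$, which contains $C$ because $F$ is bounded below. Take $B_*$ in this range with $HB_*=C$. Step 3, with $R=bPA-B_*$ and the least positive eigenvalue of $H$, gives $bPA\to B_*\neq0$.

By (5), $N=A-PA$ is constant. Balance reads $b^4=b^2\|N\|^2+\|bPA\|^2$, and solving for $b^2>0$ shows that $b$ has a positive limit. Hence $A=N+(bPA)/b$ converges too. The limiting loss is $F(B_*)=\min F$, which is globally optimal by Lemma 3.2.
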